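\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mB}{\bs{B}}\newcommand{\mC}{\bs{C}}\newcommand{\mP}{\bs{P}}
\newcommand{\va}{\bs{a}}\newcommand{\vb}{\bs{b}}\newcommand{\vc}{\bs{c}}
\newcommand{\ve}{\bs{e}}\newcommand{\vf}{\bs{f}}\newcommand{\vg}{\bs{g}}
\newcommand{\vh}{\bs{h}}\newcommand{\vm}{\bs{m}}\newcommand{\vn}{\bs{n}}
\newcommand{\vp}{\bs{p}}\newcommand{\vq}{\bs{q}}\newcommand{\vr}{\bs{r}}
\newcommand{\vs}{\bs{s}}\newcommand{\vt}{\bs{t}}\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}\newcommand{\vw}{\bs{w}}\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}\newcommand{\vz}{\bs{z}}\newcommand{\one}{\bs{1}}
\newcommand{\val}{\bs{\alpha}}\newcommand{\vbe}{\bs{\beta}}
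\newcommand{\vde}{\bs{\delta}}\newcommand{\vla}{\bs{\lambda}}
\newcommand{\vxi}{\bs{\xi}}\newcommand{\vth}{\bs{\theta}}\newcommand{\vze}{\bs{\zeta}}
\newcommand{\ho}{\vh^\natural}\newcommand{\mo}{\vm^\natural}
\newcommand{\wo}{\vw^\natural}\newcommand{\xo}{\vx^\natural}
\newcommand{\T}{^\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}

\title{BranchHull with a Linear Objective:\\ Convex Bilinear Inversion Below Twice the Number of Unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two vectors in $\R^L$ with known signs lie in known subspaces of dimensions $K$ and $N$, and their entrywise product is observed. For Gaussian subspaces, the convex program BranchHull of Aghasi, Ahmed, Hand and Joshi recovers them up to scale once $L$ exceeds $2(K+N)$, and it fails below this count. We keep its variables and constraints and replace its objective by a linear function formed from the signs. The new program succeeds with probability $1-Ce^{-cL}$ whenever $L\ge1.39(K+N)$. We determine its exact phase transition, and we show that the critical oversampling factor tends to the optimal value $1$ as $K/N$ tends to $0$ or $\infty$. Everywhere above the transition the error is linear in the noise level, and a penalized version tolerates a constant fraction of arbitrary errors in the measurements and signs. Finally, a weighted objective allows one subspace to be deterministic. If that subspace has dimension $o(L)$ and its signal is well spread, then $(1+o(1))N$ measurements suffice.
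\end{abstract}

\section{Introduction}

The subject of this paper is the recovery of two real vectors from their entrywise product. The problem arises when a signal is seen through unknown gains, as in self-calibration or the removal of multiplicative distortions from an image, and its complex form is blind deconvolution \cite{ARR}. The product determines its factors at best up to the scaling $(\rho\vw,\vx/\rho)$, and it does so only under structural assumptions. We adopt those of Aghasi, Ahmed, Hand and Joshi \cite{BH}, namely known subspaces and known signs:
\begin{alignat}{2}
&\text{Let: }&&\wo=\mB\ho,\quad \xo=\mC\mo,\quad \mB\in\R^{L\times K},\quad \mC\in\R^{L\times N},\quad \vxi\in(-1,\infty)^L,\notag\\
&&&\vy=\wo\circ\xo\circ(\one+\vxi),\quad \vs=\sign(\wo),\quad \vt=\vs\circ\sign(\vy),\label{model}\\
&\text{Given: }&&\vy,\vs,\vt,\mB,\mC,\notag\\
&\text{Find: }&&(\rho\ho,\mo/\rho)\text{ for some }\rho>0.\notag
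\end{alignat}

Lifting turns this into a convex problem with $KN$ variables \cite{ARR}. Gradient methods use only $K+N$ variables but are nonconvex \cite{LLSW}. The BranchHull program of \cite{BH} uses the signs to obtain a convex problem in $K+N$ variables that needs no initialization. For Gaussian $\mB,\mC$ and $\vxi=0$, the main theorem of \cite{BH} shows that it succeeds with probability at least
\[
1-\exp\Bigl(-\frac{(L-2K-2N+3)^2}{2(L-1)}\Bigr)\qquad\text{when }L>2(K+N)-3.
\]
We show that the factor $2$ is due to the objective of that program. With a different objective, the same constraints give exact recovery from about $30\%$ fewer measurements when $K=N$, and from almost $50\%$ fewer when one dimension dominates.

\subsection{Problem Formulation}

The $\ell$th measurement and its signs confine $(w_\ell,x_\ell)$ to one branch of a hyperbola, whose convex hull is
\[
H_\ell=\{(w,x)\in\R^2:\ s_\ell w\ge0,\ t_\ell x\ge0,\ s_\ell t_\ell\,wx\ge|y_\ell|\}.
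\]
Let $\vb_\ell\T$ and $\vc_\ell\T$ be the rows of $\mB$ and $\mC$, and write $\mP_\ell(\vh,\vm)=(\vb_\ell\T\vh,\vc_\ell\T\vm)$. BranchHull minimizes $\|\vh\|_2^2+\|\vm\|_2^2$ subject to $\mP_\ell(\vh,\vm)\in H_\ell$ for all $\ell$. We study instead
\begin{equation}
\minimize_{\vh\in\R^K,\ \vm\in\R^N}\ \ip{\vs}{\mB\vh}+\ip{\vt}{\mC\vm}\quad\text{subject to}\quad \mP_\ell(\vh,\vm)\in H_\ell,\quad \ell=1,\dots,L.\tag{LBH}\label{lbh}
\end{equation}
This is a second-order cone program without tuning parameters. On the feasible set its objective equals $\|\mB\vh\|_1+\|\mC\vm\|_1$. For corrupted data we soften the constraints with a parameter $M>0$:
\begin{equation}
\begin{aligned}
\minimize_{\vh,\vm}\quad &F(\vh,\vm):=\ip{\vs}{\mB\vh}+\ip{\vt}{\mC\vm}+M\sum_{\ell=1}^L\dist\bigl(\mP_\ell(\vh,\vm),H_\ell\bigr)\\
\text{subject to}\quad&\ip{\vs}{\mB\vh}=\ip{\vt}{\mC\vm}.
\end{aligned}\tag{SBH}\label{sbh}
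\end{equation}
A pair that satisfies this linear constraint is called \emph{balanced}. When $\mB$ is deterministic we use weights:
\begin{equation}
\minimize_{\vh,\vm}\ \sum_{\ell=1}^L\bigl(|y_\ell|\,s_\ell\vb_\ell\T\vh+y_\ell^2\,t_\ell\vc_\ell\T\vm\bigr)\quad\text{subject to}\quad \mP_\ell(\vh,\vm)\in H_\ell,\quad \ell=1,\dots,L.\tag{WBH}\label{wbh}
\end{equation}
A program \emph{recovers the signal} if it has a unique minimizer and this minimizer equals $(\rho\ho,\mo/\rho)$ for some $\rho>0$.

\subsection{Main Results}

The threshold of \eqref{lbh} is the value of a variational problem. Let $W,X,G_1,G_2$ be independent, with $G_1,G_2$ standard normal and $W,X$ distributed as $|G_1|$. Put $R=\sqrt{W^2+X^2}$. A \emph{multiplier} is a nonnegative square-integrable function $\Lambda$ of $(W,X,G_1,G_2)$ with $\E[\Lambda WX/R]=\sqrt{2/\pi}$. For a multiplier set
\[
U_1=\frac{\Lambda X}{R}-1,\qquad U_2=\frac{\Lambda W}{R}-1,\qquad \kappa_i(\Lambda)=\frac{(\E\, G_iU_i)_+^2}{\E\, U_i^2}\in[0,1].
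\]
The denominators are positive because $R/X$ and $R/W$ are not square integrable. For real $K,N>0$ define
\[
L^*(K,N)=\inf_\Lambda\ \max\Bigl\{\frac{K}{\kappa_1(\Lambda)},\frac{N}{\kappa_2(\Lambda)}\Bigr\}.
\]

\begin{theorem}[Noiseless Case]\label{thm:main}
Fix nonzero $\ho\in\R^K$ and $\mo\in\R^N$. Let the entries of $\mB$ and $\mC$ be independent $\mathcal N(0,1)$ variables, and let $\vxi=0$.
\begin{enumerate}
\item[(a)] If $L\ge(1+\epsilon)L^*(K,N)$ with $\epsilon>0$, then \eqref{lbh} recovers the signal with probability at least $1-Ce^{-cL}$, where $C,c>0$ depend only on $\epsilon$.
\item[(b)] If $L\to\infty$ with $K/L\to k>0$, $N/L\to n>0$ and $L^*(k,n)>1$, then the probability that some $(\rho\ho,\mo/\rho)$ minimizes \eqref{lbh} tends to $0$.
\item[(c)] For all $K,N$ we have $L^*(K,N)\le1.389\,(K+N)$. The ratio $L^*(K,N)/(K+N)$ is at least $1.335$ when $K=N$, and it tends to $1$ as $K/N$ tends to $0$ or $\infty$.
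\end{enumerate}
In particular, $L\ge1.39\,(K+N)$ gives recovery with probability at least $1-Ce^{-cL}$ for absolute constants $C,c>0$.
\end{theorem}

As a problem in $(\mB\vh,\mC\vm)$, the program \eqref{lbh} depends on the two subspaces and not on their bases. Theorem~\ref{thm:main} therefore also holds when the rows of each matrix are Gaussian with an unknown nonsingular covariance.

The second theorem of \cite{BH} bounds the relative error of BranchHull by $4\sqrt{\|\vxi\|_\infty}$ when $L$ exceeds an unspecified multiple of $K+N$. Its authors expected linear dependence on the noise, and they left outliers and wrong signs open. For the linear objective we obtain both, with no loss in the threshold.

\begin{theorem}[Noisy Case]\label{thm:noise}
For every $\epsilon>0$ there is $M_0$, and for every $M\ge M_0$ there are $\eta,C,c>0$, with the following property. Let $\ho,\mo,\mB,\mC$ be as in Theorem~\ref{thm:main} and let $L\ge(1+\epsilon)L^*(K,N)$. With probability at least $1-Ce^{-cL}$, the statements below hold simultaneously for all $\vxi\in(-1,\infty)^L$, all $O\subset[L]$ with $|O|\le\eta L$, and all data $(y_\ell,s_\ell,t_\ell)\in\R\times\{\pm1\}^2$ that obey \eqref{model} for $\ell\notin O$.

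The number $\rho=(\ip{\vt}{\xo}/\ip{\vs}{\wo})^{1/2}$ is well defined and positive, \eqref{sbh} has a minimizer, and every minimizer satisfies
\[
\bigl\|(\vh^*,\vm^*)-(\rho\ho,\mo/\rho)\bigr\|_2\le C\,\frac{\|\vxi\|_2}{\sqrt L}\,\sqrt{\|\ho\|_2\|\mo\|_2}.
\]
If $O=\emptyset$, the same holds for \eqref{lbh} with $\|\vxi\|_\infty$ in place of $\|\vxi\|_2/\sqrt L$.
\end{theorem}

Deterministic subspaces were also left open in \cite{BH}. Our last result allows one of the two subspaces to be arbitrary. It involves the number of entries of $\wo$ that are not small,
\[
L_\tau=\#\bigl\{\ell:\ |w^\natural_\ell|\ge\tau L^{-1/8}\|\wo\|_8\bigr\}.
\]

\begin{theorem}[Deterministic Subspace]\label{thm:det}
For all $\epsilon,\tau\in(0,1)$ there is $C$ with the following property. Let $\mB$ be any fixed matrix of rank $K$, let $\wo=\mB\ho$ be fixed with no zero entry, and fix $\mo\ne0$. Let $\mC$ have independent $\mathcal N(0,1)$ entries, and let $\vxi=0$. If
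\[
L_\tau\ge N+\epsilon L+CK,
\]
then \eqref{wbh} recovers the signal with probability at least $1-C/L$.
\end{theorem}

If $L_\tau\ge(1-\epsilon)L$, it is enough that $(1-2\epsilon)L\ge N+CK$. The coefficient $1$ on $N$ cannot be lowered, since $N$ measurements are needed even when $\wo$ is known. If one assumes only $L\|\wo\|_\infty^2\le\mu^2\|\wo\|_2^2$, then $L_\tau\ge L/(2\mu^2)$ for $\tau=1/(\sqrt2\mu)$, so $L\ge4\mu^2N+C_\mu K$ suffices.

\subsection{Discussion}\label{sec:disc}

A sharper analysis of BranchHull itself could not give Theorem~\ref{thm:main}. Take $\ho=\ve_1$ and $\mo=\ve_1$. If this pair minimizes BranchHull, the optimality conditions put the origin in the convex hull of the $L$ vectors $(x^\natural_\ell\tilde\vb_\ell,w^\natural_\ell\tilde\vc_\ell)\sign(y_\ell)\in\R^{K+N-2}$, where a tilde deletes the first coordinate. By Wendel's theorem \cite{Wendel}, this has probability $\PP(\mathrm{Bin}(L-1,\tfrac12)\ge K+N-2)$, which is exponentially small in $K+N$ for $L\le(2-\epsilon)(K+N)$. The same obstruction applies to the linear objective $\ip{\ho}{\vh}+\ip{\mo}{\vm}$, which points exactly along the signal. The objective of \eqref{lbh} avoids it because it is built from the same rows as the constraints. Its $\ell$th summand has gradient $(s_\ell,t_\ell)$, which is within $45^\circ$ of every inner normal of $H_\ell$.

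The closest earlier work is \cite{BH}. We take from it the feasible set, the use of tangent halfplanes, and the reduction by rotation invariance. Its sequels \cite{AAHJ18,AAHJ20} minimize $\|\vh\|_1+\|\vm\|_1$ in order to recover sparse coefficients. Their sample bounds contain logarithms and unspecified constants, and the noise bound of \cite{AAHJ20} is again of order $\sqrt{\|\vxi\|_\infty}$. We know of no earlier guarantee below $2(K+N)$ for a convex relaxation of \eqref{model}.

Linear objectives over convex relaxations are the idea behind PhaseMax and anchored regression \cite{BR17,GS,BR19}, which Bahmani \cite{Bahmani} extended to bilinear regression using an approximate solution. The vectors $\mB\T\vs$ and $\mC\T\vt$ in \eqref{lbh} are the linear estimates familiar from one-bit sensing \cite{PV}, and they may be viewed as anchors supplied by the signs. Our main tool is Gordon's comparison theorem \cite{Gordon}, used as in \cite{TOH}. The same tool gave the exact phase transition of PhaseMax \cite{DTL,SAH}.

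For deterministic $\mB$ and Gaussian $\mC$, the guarantees of \cite{ARR,LLSW,PE} need no signs. They involve logarithmic factors and the coherence of the rows of $\mB$, and they concern lifted or nonconvex problems. Theorem~\ref{thm:det} needs the signs and has none of these features.

We do not claim that $1.39$ is the best constant over all convex programs, or over all efficient algorithms. The outlier fraction in Theorem~\ref{thm:noise} and the coefficient of $K$ in Theorem~\ref{thm:det} are not optimized.

\subsection{Organization of the paper}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3} prove the three theorems in order. Section~\ref{sec:num} evaluates our upper bound on the threshold at several ratios $K/N$.

\subsection{Notation}\label{sec:notation}

Bold letters denote vectors and matrices, and $[L]=\{1,\dots,L\}$. Products $\circ$, quotients, powers and inequalities of vectors are entrywise. A tilde deletes the first entry of a vector or the first column of a matrix. We write $a_\pm=\max(\pm a,0)$. The symbol $\|\cdot\|$ means the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a scalar random variable. The standard normal density and distribution function are $\phi$ and $\Phi$. The plain letters $C,c$ denote positive constants that may change from line to line.

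\section{Technical Proofs}

For Theorems~\ref{thm:main} and \ref{thm:noise} we use the following \emph{normal form}. By the scaling ambiguity, we may assume $\|\ho\|=\|\mo\|$. Multiplying $\vy$ by $a^2$ multiplies the minimizers by $a>0$, so we may take both norms to be $1$. By rotation invariance we may take $\ho=\ve_1$ and $\mo=\ve_1$. Finally, negating both $\vb_\ell$ and $s_\ell$, or both $\vc_\ell$ and $t_\ell$, does not change the programs. Thus we may assume
\[
\mB=[\vw\ \ \tilde\mB],\qquad \mC=[\vx\ \ \tilde\mC],\qquad s_\ell=t_\ell=1\ \text{ for uncorrupted }\ell,
\]
where all entries are independent, those of $\vw,\vx$ are distributed as $W$, and those of $\tilde\mB,\tilde\mC$ are standard normal. Put $r_\ell=\sqrt{w_\ell^2+x_\ell^2}$ and $\vn_\ell=(x_\ell,w_\ell)/r_\ell$. The latter is the inner unit normal to the noiseless hyperbola at $(w_\ell,x_\ell)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:p1}

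We first estimate $L^*$ and then relate it to the program. The upper bound comes from a family of multipliers whose moments can be computed in closed form.

\begin{lemma}\label{lem:upper}
For all $K,N>0$ we have $L^*(K,N)\le1.389(K+N)$. Moreover, for every $\epsilon>0$ some multiplier has $\kappa_1>0$ and $\kappa_2>1-\epsilon$, and the same holds with the indices exchanged.
\end{lemma}

\begin{proof}
Write $X=R\cos\Theta$ and $W=R\sin\Theta$. Then $\Theta$ is uniform on $[0,\pi/2]$ and independent of $R$, and $\E R=\sqrt{\pi/2}$. Fix $q>0$ and $a,b>0$ with $a+b=1$, and put $\gamma=a-b=a^2-b^2$. Define
\[
D=\sqrt{a^2\cos^2\Theta+b^2\sin^2\Theta},\qquad G=\frac{aG_1\cos\Theta+bG_2\sin\Theta}{D},\qquad \Lambda=\frac{(G+q)_+}{\mu_1D},
\]
where $\mu_j=\E(G+q)_+^j$. The variable $G$ is standard normal and independent of $(R,\Theta)$. Hence
\[
\mu_1=\phi(q)+q\Phi(q),\qquad \mu_2=\Phi(q)+q\mu_1,\qquad \E\,G(G+q)_+=\Phi(q).
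\]
Direct integration gives
\[
\E\frac{\sin\Theta\cos\Theta}{D}=\frac2\pi,\qquad \E\frac{\cos^2\Theta}{D^2}=\frac1a,\qquad \E\frac{\sin^2\Theta}{D^2}=\frac1b.
\]
The substitution $\sin\Theta=2av/(1+\gamma v^2)$ and symmetry give
\begin{equation}\label{J}
J_1:=\E\frac{\cos\Theta}{D}=\frac4\pi\int_0^1\frac{dv}{1+\gamma v^2},\qquad J_2:=\E\frac{\sin\Theta}{D}=\frac4\pi\int_0^1\frac{dv}{1-\gamma v^2}.
\end{equation}
It follows that $\E[\Lambda WX/R]=\sqrt{\pi/2}\cdot2/\pi$, so $\Lambda$ is a multiplier. Since $\E[G_1\mid G,\Theta]=aG\cos\Theta/D$, we have $\E\,G_1U_1=\Phi(q)/\mu_1$. Also $\E\,U_1^2=\mu_2/(a\mu_1^2)-2J_1+1$. With the analogous formulas for $U_2$,
\begin{equation}\label{kappa}
\kappa_1=\frac{a\,\Phi(q)^2}{\mu_2-\mu_1^2\,a(2J_1-1)},\qquad \kappa_2=\frac{b\,\Phi(q)^2}{\mu_2-\mu_1^2\,b(2J_2-1)}.
\end{equation}
Convexity of $z\mapsto1/z$, with weights $a$ and $b$, yields
\[
\frac1{\kappa_1+\kappa_2}\le\frac{\mu_2-\mu_1^2\bigl[2(a^2J_1+b^2J_2)-(1+\gamma^2)/2\bigr]}{\Phi(q)^2}.
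\]
By \eqref{J},
\[
a^2J_1+b^2J_2=\frac2\pi\Bigl(1+\gamma^2\int_0^1\frac{(1-v^2)^2}{1-\gamma^2v^4}\,dv\Bigr)\ge\frac2\pi+\frac{16\gamma^2}{15\pi}\ge\frac2\pi+\frac{\gamma^2}4,
\]
so the square bracket is at least $4/\pi-1/2$. For $q=1/2$ we have, to six decimals, $\Phi(q)=0.691462$, $\mu_1=0.697797$ and $\mu_2=1.040361$. Therefore, for every $a\in(0,1)$,
\begin{equation}\label{num}
\frac1{\kappa_1+\kappa_2}\le\frac{\mu_2-(4/\pi-1/2)\mu_1^2}{\Phi(1/2)^2}<\frac{0.66386}{0.47811}<1.389.
\end{equation}

Now fix any $q>0$ and let $a\to0$. Dominated convergence gives $aJ_1\to0$ and $bJ_2\to1$. Hence $\kappa_1\to0$ through positive values, and $\kappa_2\to\Phi(q)^2/(\mu_2-\mu_1^2)$. This limit is at least $\Phi(q)^2$, because a $1$-Lipschitz function of $G$ has variance at most $1$. Taking $q$ large proves the second claim. By symmetry and continuity, $\kappa_1/\kappa_2$ takes every positive value as $a$ varies. Take $q=1/2$ and choose $a$ with $\kappa_1/\kappa_2=K/N$. Then $K/\kappa_1=N/\kappa_2=(K+N)/(\kappa_1+\kappa_2)$, and \eqref{num} proves the first claim.
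\end{proof}

\begin{lemma}\label{lem:lower}
We have $L^*(K,K)\ge1.335\cdot2K$.
\end{lemma}

\begin{proof}
Suppose that a multiplier has $\kappa_1,\kappa_2\ge k>0$. The conditions $\E\,G_iU_i\ge\sqrt k\|U_i\|$ are convex in $\Lambda$. After averaging $\Lambda$ with its image under $(X,G_1)\leftrightarrow(W,G_2)$, we may assume $\|U_1\|=\|U_2\|$. With $\theta=\sqrt k/\|U_1\|$ we obtain $\sum_i\E(G_i-\theta U_i)^2\le2-2k$.

In the orthonormal basis $(-\sin\Theta,\cos\Theta)$, $(\cos\Theta,\sin\Theta)$, the vector $(G_i-\theta U_i)_{i=1,2}$ has coordinates
\[
G'+\theta(\cos\Theta-\sin\Theta)\qquad\text{and}\qquad G+\theta(\cos\Theta+\sin\Theta)-\theta\Lambda,
\]
where $G,G'$ are standard normal and independent of $\Theta$. The first has second moment $1+\theta^2(1-2/\pi)$. By $\Lambda\ge0$ and Jensen's inequality, the second has second moment at least $\E(G+4\theta/\pi)_-^2$. Thus, with $A=\pi(\pi-2)/16$,
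\[
1-2k\ge\min_q\bigl[Aq^2+\E(G+q)_-^2\bigr].
\]
The minimizer solves $Aq=\phi(q)-q\Phi(-q)$, and the minimum equals $\Phi(-q)$ there. The left side of this equation increases and the right side decreases. At $q=0.671$ the left side exceeds $0.1504$ and the right side is below $0.1501$. So $1-2k\ge\Phi(-0.671)>0.251$, which gives $1/(2k)>1.335$.
\end{proof}

The next lemma is a standard consequence of Gordon's theorem. See \cite{TOH} for one matrix and \cite{ABGVH} for a version with several.

\begin{lemma}\label{lem:gordon}
Let $S,T$ be nonempty compact subsets of Euclidean spaces. For $i=1,2$, let $\va_i$ be a continuous vector-valued function on $S$ and $\vu_i$ one on $T$. Let $\psi$ be continuous on $S\times T$. Let the matrices $\bs A_i$ and the vectors $\vg_i,\vg_i'$ have independent standard normal entries. Then, for every $z\in\R$,
\[
\PP\Bigl(\min_S\max_T\Bigl[\sum_i\vu_i\T\bs A_i\va_i+\psi\Bigr]\le z\Bigr)\le4\,\PP\Bigl(\min_S\max_T\Bigl[\sum_i\bigl(\|\va_i\|\ip{\vg_i}{\vu_i}+\|\vu_i\|\ip{\vg_i'}{\va_i}\bigr)+\psi\Bigr]\le z\Bigr).
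\]
\end{lemma}

\begin{proof}
We use Gordon's theorem \cite{Gordon} in the following form. Let $Y,Y'$ be centered Gaussian processes on a product $S\times T$ of finite sets. Suppose that every covariance of $Y$ is at least the corresponding covariance of $Y'$, with equality when the two indices have the same $S$-coordinate. Then $\min_S\max_T(Y+\psi)$ stochastically dominates $\min_S\max_T(Y'+\psi)$. This extends to continuous processes on compact sets by approximation.

Let $Y'$ be the sum on the right side of the lemma. Let $Y=\sum_i(\vu_i\T\bs A_i\va_i+\zeta_i\|\vu_i\|\|\va_i\|)$, with further independent standard normals $\zeta_i$. If a bar marks the second index, the difference of covariances is
\[
\sum_i\bigl(\|\va_i\|\|\bar\va_i\|-\ip{\va_i}{\bar\va_i}\bigr)\bigl(\|\vu_i\|\|\bar\vu_i\|-\ip{\vu_i}{\bar\vu_i}\bigr),
\]
so the theorem applies. The added terms are nonpositive on the event $\zeta_1,\zeta_2\le0$, which has probability $1/4$ and is independent of the matrices.
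\end{proof}

We apply this to the linearization of $F$ at the signal. For $\vde=(\vde^h,\vde^m)\in\R^K\times\R^N$, put
\[
\Psi_M(\vde)=\sum_{\ell=1}^L\Bigl[\ip{(1,1)}{\mP_\ell\vde}+M\ip{\vn_\ell}{\mP_\ell\vde}_-\Bigr].
\]

\begin{lemma}\label{lem:linear}
For every $\epsilon>0$ there are $M_0,c_0,C,c>0$ with the following property. If $L\ge(1+\epsilon)L^*(K,N)$, then with probability at least $1-Ce^{-cL}$,
\[
\Psi_{M_0}(\vde)\ge c_0L\|\vde\|\qquad\text{for all }\vde\text{ with }\delta^h_1=\delta^m_1.
\]
\end{lemma}

\begin{proof}
We begin by reducing to finitely many bounded multipliers. Let $\mathcal D$ be the closure of $\{(k,n)\in(0,\infty)^2:(1+\epsilon)L^*(k,n)\le1\}$. It contains $(K/L,N/L)$, and it lies in $[0,1/(1+\epsilon)]^2$ because $\kappa_i\le1$. For each $(k,n)\in\mathcal D$ some multiplier has $\kappa_1>k$ and $\kappa_2>n$. If $k,n>0$, this follows from the definition of $L^*$ at a nearby point. If $kn=0$, it follows from Lemma~\ref{lem:upper}. The multiplier can be taken bounded, by truncation and renormalization, since $\kappa_i$ is continuous in $L^2$. By compactness there are $\sigma>0$ and a finite family of bounded multipliers, both depending only on $\epsilon$, such that some member $\Lambda$ satisfies
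\begin{equation}\label{margin}
\E\,G_1U_1-\sqrt{K/L}\,\|U_1\|\ge2\sigma,\qquad \E\,G_2U_2-\sqrt{N/L}\,\|U_2\|\ge2\sigma.
\end{equation}
Let $M_0$ be twice a common bound for the family. Put $\Lambda^\pm=(1\pm\theta)\Lambda$ and define $U_i^\pm$ from $\Lambda^\pm$ as before. For a small $\theta=\theta(\epsilon)\in(0,1)$, the variables $U_i^\pm$ satisfy \eqref{margin} with $\sigma$ in place of $2\sigma$. Since $\E W=\E X=\sqrt{2/\pi}$, they also satisfy
\begin{equation}\label{radial}
\E[WU_1^\pm+XU_2^\pm]=\pm2\theta\sqrt{2/\pi}.
\end{equation}

For $\vla\in T=[0,M_0]^L$ put $\vu_1=\vla\circ\vx/\vr-\one$ and $\vu_2=\vla\circ\vw/\vr-\one$. Let $S$ be the set of unit vectors $\vde$ with $\delta_1^h=\delta_1^m$, and call this common value $d$. Then $S=-S$ and
\[
\Psi_{M_0}(-\vde)=\max_{\vla\in T}\Bigl[\vu_1\T\tilde\mB\tilde\vde^h+\vu_2\T\tilde\mC\tilde\vde^m+d\bigl(\ip{\vw}{\vu_1}+\ip{\vx}{\vu_2}\bigr)\Bigr].
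\]
Apply Lemma~\ref{lem:gordon} conditionally on $\vw,\vx$. The comparison process is at least
\[
\|\tilde\vde^h\|\bigl(\ip{\vg_1}{\vu_1}-\|\vg_1'\|\|\vu_1\|\bigr)+\|\tilde\vde^m\|\bigl(\ip{\vg_2}{\vu_2}-\|\vg_2'\|\|\vu_2\|\bigr)+d\bigl(\ip{\vw}{\vu_1}+\ip{\vx}{\vu_2}\bigr),
\]
where $\vg_1'\in\R^{K-1}$ and $\vg_2'\in\R^{N-1}$. Choose $\lambda_\ell=\Lambda^\pm(w_\ell,x_\ell,g_{1\ell},g_{2\ell})$ according to the sign of $d$. For each of these two choices, the inner products above and $\|\vu_i\|^2$ are sums of $L$ i.i.d.\ sub-Gaussian variables. Fix a small $\sigma'>0$. With probability $1-Ce^{-cL}$, all these sums are within $\sigma'L$ of their means, $\|\vg_1'\|\le\sqrt K+\sigma'\sqrt L$, and $\|\vg_2'\|\le\sqrt N+\sigma'\sqrt L$. If $\sigma'=\sigma'(\epsilon)$ is small enough, \eqref{margin} and \eqref{radial} then bound the last display below by
\[
2c_0L\bigl(\|\tilde\vde^h\|+\|\tilde\vde^m\|+2|d|\bigr)\ge2c_0L
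\]
for all $\vde\in S$ and some $c_0=c_0(\epsilon)>0$. Lemma~\ref{lem:gordon} with $z=c_0L$ and positive homogeneity finish the proof.
\end{proof}

We now pass from the linearization to $F$. The lemma allows noise and outliers so that it also serves for Theorem~\ref{thm:noise}.

\begin{lemma}\label{lem:growth}
Let $L\ge(1+\epsilon)L^*(K,N)$ and $M\ge M_0$. There are $\eta,C,c>0$, depending only on $\epsilon$ and $M$, such that with probability at least $1-Ce^{-cL}$ the following holds for all data allowed in Theorem~\ref{thm:noise}. The point $\vz^\circ=(\rho\ve_1,\ve_1/\rho)$ is well defined and balanced, its value under the objective of \eqref{lbh} lies in $(0,2L]$, and every balanced $\vz$ satisfies
\begin{equation}\label{growth}
F(\vz)-F(\vz^\circ)\ge\frac{c_0}{32}L\|\vz-\vz^\circ\|-12M\sqrt L\,\|\vxi\|.
\end{equation}
\end{lemma}

\begin{proof}
Note that $K,N\le L$. With probability $1-Ce^{-cL}$, the conclusion of Lemma~\ref{lem:linear} holds, $\|\mB\|,\|\mC\|\le3\sqrt L$, and the averages of the entries of $\vw$ and of $\vx$ are within $\sqrt\eta$ of $\sqrt{2/\pi}$. We work on this event and take $\eta$ small. Implied constants are absolute. By Cauchy--Schwarz,
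\begin{equation}\label{subset}
\sum_{\ell\in I}\|\mP_\ell\vde\|\le3\sqrt{|I|L}\,\|\vde\|\qquad\text{for all }I\subset[L]\text{ and all }\vde.
\end{equation}
Hence $\ip{\vs}{\vw}/L$ and $\ip{\vt}{\vx}/L$ are within $7\sqrt\eta$ of $\sqrt{2/\pi}$. This gives $\rho=1+\mathcal O(\sqrt\eta)$, $\|\vz^\circ\|\le2$, and the claims about $\vz^\circ$.

The vector $\vde=\vz-\vz^\circ$ is balanced. Decompose it orthogonally as $\vde=\vde'+d(\ve_1,-\ve_1)$, so that Lemma~\ref{lem:linear} applies to $\vde'$. Balance gives $|d|(\ip{\vs}{\vw}+\ip{\vt}{\vx})\le3\sqrt2L\|\vde'\|$. Hence $|d|\le5\|\vde'\|$ and $\|\vde\|\le8\|\vde'\|$. Since $\vn_\ell$ is orthogonal to $\mP_\ell(\ve_1,-\ve_1)=(w_\ell,-x_\ell)$,
\begin{equation}\label{psi}
\Psi_M(\vde)=\Psi_M(\vde')+d\sum_\ell(w_\ell-x_\ell)\ge(c_0-10\sqrt\eta)L\|\vde'\|\ge\frac{c_0}{16}L\|\vde\|.
\end{equation}

Fix $\ell\notin O$, and put $\vp=\mP_\ell\vz^\circ$ and $\vv=\mP_\ell\vde$. The point $\vq=\sqrt{1+\xi_\ell}\,\vp$ lies on the boundary of $H_\ell$, and $\dist(\vp,H_\ell)\le\|\vp-\vq\|\le|\xi_\ell|\|\vp\|$. The inner unit normal $\vn'$ at $\vq$ is proportional to $(x_\ell/\rho,\rho w_\ell)$, so $\|\vn'-\vn_\ell\|=\mathcal O(\sqrt\eta)$. Because $H_\ell$ lies in its tangent halfplane at $\vq$, we have $\dist(\vp+\vv,H_\ell)\ge\ip{\vn'}{\vp+\vv-\vq}_-$. Therefore
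\[
\dist(\vp+\vv,H_\ell)-\dist(\vp,H_\ell)\ge\ip{\vn_\ell}{\vv}_--\mathcal O(\sqrt\eta)\|\vv\|-2|\xi_\ell|\|\vp\|.
\]
For $\ell\in O$, the $\ell$th summands of $F(\vz^\circ+\vde)-F(\vz^\circ)$ and of $\Psi_M(\vde)$ are each at most $(M+2)\|\mP_\ell\vde\|$ in absolute value. Summing over $\ell$ and using \eqref{subset} and $\sum_\ell\|\mP_\ell\vz^\circ\|^2\le36L$, we get
\[
F(\vz)-F(\vz^\circ)\ge\Psi_M(\vde)-\mathcal O\bigl((M+2)\sqrt\eta\bigr)L\|\vde\|-12M\sqrt L\|\vxi\|.
\]
With \eqref{psi} and $\eta$ small enough, this is \eqref{growth}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Part (c) follows from Lemmas~\ref{lem:upper} and \ref{lem:lower} and the bound $L^*(K,N)\ge\max(K,N)$.

For (a), note that almost surely no $y_\ell$ vanishes, so both terms of the objective of \eqref{lbh} are positive at feasible points. The map $(\vh,\vm)\mapsto(a\vh,\vm/a)$ preserves feasibility for $a>0$. By the AM--GM inequality, it turns any unbalanced feasible point into a balanced one with strictly smaller objective, for a suitable $a$. The objective equals $F$ on the feasible set, and $\vz^\circ$ is feasible. So \eqref{growth} with $M=M_0$ and $\vxi=0$ shows that $\vz^\circ$ is the unique minimizer.

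For (b), suppose that $(\rho\ve_1,\ve_1/\rho)$ is a minimizer. It is balanced, so $\rho^2=\sum x_\ell/\sum w_\ell$, which depends only on $\vw,\vx$. Twice this point is strictly feasible, so the Karush--Kuhn--Tucker conditions hold. They give $\vla\ge0$ with
\[
\mB\T(\vla\circ\vx/\vr-\rho\one)=0,\qquad \mC\T(\vla\circ\vw/\vr-\rho^{-1}\one)=0.
\]
Let $S=\{(\vla,\theta)\ge0:\|\vla\|^2/L+\theta^2=1\}$. On $S$ put $\va_1=\vla\circ\vx/\vr-\theta\rho\one$ and $\va_2=\vla\circ\vw/\vr-\theta\rho^{-1}\one$. After normalization, the conditions above imply
\[
\min_S\ \max_{\|\vu_1\|,\|\vu_2\|\le1}\Bigl[\vu_1\T\tilde\mB\T\va_1+\vu_2\T\tilde\mC\T\va_2+|\ip{\vw}{\va_1}|\Bigr]\le0.
\]
Apply Lemma~\ref{lem:gordon} conditionally on $\vw,\vx$, maximize over $\vu_1,\vu_2$, and relabel the Gaussian vectors. The probability of the last event is at most $4\PP(E_L)$, where $E_L$ is the event that some point of $S$ satisfies
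\begin{equation}\label{EL}
\ip{\vg_i}{\va_i}\ge\|\vg_i'\|\|\va_i\|\quad(i=1,2),\qquad \ip{\vw}{\va_1}=0.
\end{equation}
Here $\vg_1,\vg_2\in\R^L$, $\vg_1'\in\R^{K-1}$ and $\vg_2'\in\R^{N-1}$ are standard Gaussian.

Realize all these vectors as initial segments of i.i.d.\ sequences. Almost surely, $\rho\to1$, $\|\vg_1'\|^2/L\to k$, $\|\vg_2'\|^2/L\to n$, and the empirical law of $(w_\ell,x_\ell,g_{1\ell},g_{2\ell})$ converges weakly, together with its second moments, to the law of $(W,X,G_1,G_2)$. Fix such a realization. It suffices to show that $E_L$ occurs only finitely often.

Suppose otherwise, and choose solutions $(\vla,\theta)$ of \eqref{EL} for infinitely many $L$. Since $\|\vla\|^2\le L$, we can pass to a subsequence along which $\theta\to\theta_0$, $\|\va_i\|/\sqrt L\to\sigma_i$, and the empirical law of $(\lambda_\ell,w_\ell,x_\ell,g_{1\ell},g_{2\ell})$ converges weakly to the law of some $(\Lambda_0,W,X,G_1,G_2)$. Put $V_1=\Lambda_0X/R-\theta_0$ and $V_2=\Lambda_0W/R-\theta_0$. By Fatou's lemma, $\|\Lambda_0\|\le1$ and $\|V_i\|\le\sigma_i$. The products $g_{i\ell}a_{i\ell}$ and $w_\ell a_{1\ell}$ are uniformly integrable under the empirical laws, because one factor is bounded in $L^2$ and the square of the other is uniformly integrable. Thus \eqref{EL} gives
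\[
\E\,G_1V_1\ge\sqrt k\,\sigma_1,\qquad \E\,G_2V_2\ge\sqrt n\,\sigma_2,\qquad \E[\Lambda_0WX/R]=\theta_0\sqrt{2/\pi}.
\]
If $\theta_0=0$, the third relation forces $\Lambda_0=0$, and the first two then force $\sigma_1=\sigma_2=0$. This is impossible, since in this case $\sigma_1^2+\sigma_2^2=\lim\|\vla\|^2/L=1$. If $\theta_0>0$, then $\Lambda=\E[\Lambda_0\mid W,X,G_1,G_2]/\theta_0$ is a multiplier with $\E\,G_iU_i=\E\,G_iV_i/\theta_0$ and $\|U_i\|\le\sigma_i/\theta_0$. Hence $\kappa_1(\Lambda)\ge k$ and $\kappa_2(\Lambda)\ge n$, which contradicts $L^*(k,n)>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}\label{sec:p2}

Both error bounds follow from the growth inequality.

\begin{proof}[\bf Proof of Theorem \ref{thm:noise}]
Work in normal form, on the event of Lemma~\ref{lem:growth}. By \eqref{growth}, $F$ is coercive on the balanced subspace, so \eqref{sbh} has a minimizer. Any minimizer $\vz^*$ has $F(\vz^*)\le F(\vz^\circ)$, and therefore
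\[
\|\vz^*-\vz^\circ\|\le\frac{384M}{c_0}\cdot\frac{\|\vxi\|_2}{\sqrt L}.
\]

Now let $O=\emptyset$. As in the proof of Theorem~\ref{thm:main}(a), solving \eqref{lbh} amounts to minimizing $F$ over the balanced feasible points. One such point is $\sqrt{1+\|\vxi\|_\infty}\,\vz^\circ$, and its objective is at most $F(\vz^\circ)+L\|\vxi\|_\infty$. So a minimizer exists, and \eqref{growth} with $\|\vxi\|_2\le\sqrt L\|\vxi\|_\infty$ shows that every minimizer satisfies
\[
\|\vz^*-\vz^\circ\|\le\frac{32(1+12M)}{c_0}\|\vxi\|_\infty.
\]
Undoing the normalization multiplies both bounds by $\sqrt{\|\ho\|\|\mo\|}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{sec:p3}

Gaussian comparison is now available only for $\mC$, so the $K$ optimality equations that involve $\mB$ must be solved in another way. The next lemma does this. It shows that a vector with independent centered entries can be made orthogonal to a fixed low-dimensional subspace by a small total amount of shrinkage.

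\begin{lemma}\label{lem:balance}
For all $A\ge1$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Let $\zeta_1,\dots,\zeta_L$ be independent and centered, with $0<\E\zeta_\ell^2\le A(\E|\zeta_\ell|)^2$. Let $\mathcal V\subset\R^L$ be a fixed subspace of dimension $K$, where $1\le K\le cL$. With probability at least $1-e^{-cL}$ there is $\vth\in[0,1]^L$ with $\vth\circ\vze\perp\mathcal V$ and $\sum_\ell(1-\theta_\ell)\le\eta L$.
\end{lemma}

\begin{proof}
Rescale the coordinates of $\vze$, and inversely those of $\mathcal V$, so that $\E|\zeta_\ell|=2$. Then $\E(\zeta_\ell)_\pm=1$ and $\E\zeta_\ell^2\le4A$. Linear programming duality gives
\[
\max\Bigl\{\sum_\ell\theta_\ell:\ \vth\in[0,1]^L,\ \vth\circ\vze\perp\mathcal V\Bigr\}=\min_{\vv\in\mathcal V}\sum_\ell(1+\zeta_\ell v_\ell)_+.
\]
Let $j=\lceil4/\eta\rceil$. Cut $\R$ at the points $i/j$, $|i|\le j$, into $2j+2$ intervals that are open on the right. For each interval $I$ put $Y_{\ell,I}=\inf_{v\in I}(1+\zeta_\ell v)_+$. If $I$ is bounded with left endpoint $v_0$, then $Y_{\ell,I}\ge1+\zeta_\ell v_0-|\zeta_\ell|/j$. For the two unbounded intervals, $Y_{\ell,I}\ge(\zeta_\ell)_+$ or $Y_{\ell,I}\ge(\zeta_\ell)_-$. In all cases $\E Y_{\ell,I}\ge1-\eta/2$. Also $0\le Y_{\ell,I}\le1+|\zeta_\ell|$, so $\E Y_{\ell,I}^2\le2+8A$.

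For fixed intervals $I_1,\dots,I_L$, Chernoff's method with the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives
\[
\PP\Bigl(\sum_\ell Y_{\ell,I_\ell}<(1-\eta)L\Bigr)\le\exp\Bigl(-\frac{\eta^2L}{16+64A}\Bigr).
\]
The intervals that contain the entries of $\vv\in\mathcal V$ are determined by the truth values of $(2j+1)L$ affine inequalities in $K$ variables. By the Sauer--Shelah bound, at most $(e(2j+1)L/K)^K$ sequences of intervals occur. A union bound finishes the proof when $K/L$ is small enough.
\end{proof}

Rescaling $\ho$ or $\mo$ rescales the feasible set of \eqref{wbh} and multiplies the two parts of its objective by positive constants. The symmetry $(\vh,\vm)\mapsto(a\vh,\vm/a)$ absorbs these constants, so recovery is unaffected. After also rotating $\mC$ and negating rows, we may assume
\[
\vw:=\wo>0,\qquad \sum_\ell w_\ell^8=L,\qquad \mo=\ve_1,\qquad \mC=[\vx\ \ \tilde\mC],\qquad \vs=\vt=\one,
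\]
with $\vx$ and $\tilde\mC$ distributed as before. The objective is $\ip{\val}{\mB\vh}+\ip{\vbe}{\mC\vm}$, where $\val=\vw\circ\vx$ and $\vbe=\vw^2\circ\vx^2$. Define $\rho>0$ and $\mathcal P$ by
\[
\rho^2=\frac{\ip{\vbe}{\vx}}{\ip{\val}{\vw}}=\frac{\sum w_\ell^2x_\ell^3}{\sum w_\ell^2x_\ell},\qquad \mathcal P=\bigl\{\vla\ge0:\ \mB\T(\vla\circ\vx/\vw-\rho^2\val)=0\bigr\}.
\]
The set $\mathcal P$ contains $\rho^2\vw^2$ and does not depend on $\tilde\mC$. Pairing its defining equation with $\ho$ gives $\ip{\vla}{\vx}=\ip{\vbe}{\vx}$ for all $\vla\in\mathcal P$. In particular $\mathcal P$ is compact.

\begin{lemma}\label{lem:cert}
Suppose that for each nonzero $\vv\in\R^{N-1}$ some $\vla\in\mathcal P$ satisfies $\ip{\vla-\vbe}{\tilde\mC\vv}>0$. Then $(\rho\ho,\ve_1/\rho)$ is the unique minimizer of \eqref{wbh}.
\end{lemma}

\begin{proof}
This point is feasible, with objective $2\ip{\vbe}{\vx}/\rho$. Let $(\vh,\vm)$ be feasible with objective no larger, and put $\vw'=\mB\vh$ and $\vx'=\mC\vm$. For $\vla\in\mathcal P$, the AM--GM inequality and $w'_\ell x'_\ell\ge w_\ell x_\ell$ give
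\[
\ip{\val}{\vw'}+\ip{\vla}{\vx'}=\sum_\ell\lambda_\ell\Bigl(\frac{x_\ell w_\ell'}{\rho^2w_\ell}+x_\ell'\Bigr)\ge\frac2\rho\ip{\vla}{\vx}=\frac2\rho\ip{\vbe}{\vx}\ge\ip{\val}{\vw'}+\ip{\vbe}{\vx'}.
\]
Thus $\ip{\vla-\vbe}{\tilde\mC\tilde\vm}=\ip{\vla-\vbe}{\vx'}\ge0$ for all $\vla\in\mathcal P$. The hypothesis with $\vv=-\tilde\vm$ forces $\tilde\vm=0$. Then $\vx'=m_1\vx$ with $m_1>0$, and $\vw'\ge\vw/m_1$. The objective is at least $\ip{\val}{\vw}/m_1+m_1\ip{\vbe}{\vx}\ge2\ip{\vbe}{\vx}/\rho$, with equality throughout only if $m_1=1/\rho$ and $\vw'=\rho\vw$. Since $\mB$ is injective, $\vh=\rho\ho$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:det}]
If $N=1$, Lemma~\ref{lem:cert} applies directly. Otherwise, use Lemma~\ref{lem:gordon} conditionally on $\vx$, with the single matrix $\tilde\mC$, with $S$ the unit sphere of $\R^{N-1}$, and with $T=\mathcal P$. By Lemma~\ref{lem:cert} it suffices to find, with probability $1-C/L$, a point $\vla\in\mathcal P$ such that
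\begin{equation}\label{goal}
Q(\vla-\vbe)>0,\qquad\text{where }Q(\vu)=\ip{\vg}{\vu}-\|\vg'\|\|\vu\|.
\end{equation}
Here $\vg\in\R^L$ and $\vg'\in\R^{N-1}$ are standard Gaussian, independent of each other and of $\vx$. We will make $\vla-\vbe$ nearly proportional to a truncation of $\vg$.

Choose $\Gamma=\Gamma(\epsilon,\tau)$ so large that $\E[G_1^2;\ |G_1|\le\Gamma\tau^2X^2]\ge1-\epsilon/4$. Put $f_\ell=g_\ell$ if $w_\ell\ge\tau$ and $|g_\ell|\le\Gamma\tau^2x_\ell^2$, and put $f_\ell=0$ otherwise. Then $|f_\ell|\le\Gamma\beta_\ell$, so both
\[
\vla^0=2\vw^2\qquad\text{and}\qquad\vla^1=\vbe+\vf/\Gamma
\]
are nonnegative. Write $\lambda_\ell^1-\lambda_\ell^0=w_\ell^2Z_\ell$ and $\zeta_\ell=x_\ell Z_\ell$. Then $|Z_\ell|\le2x_\ell^2+2$, and the symmetry of $g_\ell$ gives $\E[\zeta_\ell\mid x_\ell]=x_\ell^3-2x_\ell$. The $\zeta_\ell$ are independent, and they are centered because $\E X^3=2\E X$. This cancellation holds whatever the value of $w_\ell$, and it is the reason for the weights in \eqref{wbh}. Moreover $\E|\zeta_\ell|\ge\E|X^3-2X|>0$, so the hypothesis of Lemma~\ref{lem:balance} holds with an absolute constant $A$.

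Let $\eta=\eta(\epsilon,\tau)\in(0,1)$ be small, to be fixed below. The assumption of the theorem gives $K\le L/C$. For $C$ large, Lemma~\ref{lem:balance} with $\mathcal V=\{\vw\circ\mB\vh:\vh\in\R^K\}$ provides, with probability $1-e^{-cL}$, a vector $\vth\in[0,1]^L$ such that
\[
\mB\T(\vw\circ\vth\circ\vze)=0,\qquad \sum_\ell(1-\theta_\ell)\le\eta L.
\]
Put $\vla'=\vla^0+\vth\circ(\vla^1-\vla^0)\ge0$. Then $\vla'\circ\vx/\vw=2\val+\vw\circ\vth\circ\vze$, and so $\vla:=(\rho^2/2)\vla'$ belongs to $\mathcal P$.

We have $\sum w_\ell^2\ge\tau^2\epsilon L$, $\sum w_\ell^4\le L$ and $\E\|\vf\|^2\ge L_\tau-\epsilon L/4\ge N+3\epsilon L/4$. By Chebyshev's inequality, the following all hold with probability $1-C/L$:
\[
\Bigl|\frac{\rho^2}2-1\Bigr|\le\eta,\quad \sum_\ell(2x_\ell^2+2)^8\le C_1L,\quad \|\vf\|^2\ge N+\frac{\epsilon L}2,\quad \|\vg'\|^2\le N+\frac{\epsilon L}4,\quad \|\vg\|\le2\sqrt L.
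\]
Here and below $C_1,C_2,C_3$ are absolute constants. H\"older's inequality gives
\[
\|\vla'-\vla^1\|^2=\sum_\ell w_\ell^4Z_\ell^2(1-\theta_\ell)^2\le\Bigl(\sum_\ell w_\ell^8\Bigr)^{1/2}\Bigl(\sum_\ell Z_\ell^8\Bigr)^{1/4}\Bigl(\sum_\ell(1-\theta_\ell)\Bigr)^{1/4}\le(C_1\eta)^{1/4}L,
\]
and in the same way $\|\vla'\|\le C_2\sqrt L$. Hence $\|\Gamma(\vla-\vbe)-\vf\|=\Gamma\|\vla-\vla^1\|\le C_3\Gamma\eta^{1/8}\sqrt L$. Since $\ip{\vg}{\vf}=\|\vf\|^2$,
\[
Q(\vf)\ge\tfrac12\bigl(\|\vf\|^2-\|\vg'\|^2\bigr)\ge\epsilon L/8.
\]
The function $Q$ is positively homogeneous, and it is $4\sqrt L$-Lipschitz because $\|\vg'\|\le\|\vf\|\le\|\vg\|\le2\sqrt L$. Therefore
\[
\Gamma\,Q(\vla-\vbe)\ge\bigl(\epsilon/8-4C_3\Gamma\eta^{1/8}\bigr)L.
\]
Choosing $\eta$ small enough in terms of $\epsilon$ and $\tau$ proves \eqref{goal}.
\end{proof}

\section{Numerical Results}\label{sec:num}

We report no simulations. The table evaluates the closed formulas \eqref{J} and \eqref{kappa}, with $\kappa_1$ and $\kappa_2$ rounded down. By Theorem~\ref{thm:main}(a), each row gives a sufficient condition for recovery by \eqref{lbh} with probability $1-Ce^{-cL}$. The last column is the oversampling factor when both inequalities are tight, rounded up. The corresponding factor for BranchHull is $2$ in every row.

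\begin{center}
\begin{tabular}{ccccc}
\toprule
$a$&$q$&$K/L\le$&$N/L\le$&$L/(K+N)$\\
\midrule
$0.5$&$0.5$&$0.360$&$0.360$&$1.39$\\
$0.25$&$1$&$0.137$&$0.621$&$1.32$\\
$0.1$&$1$&$0.045$&$0.809$&$1.18$\\
$0.01$&$2$&$0.002$&$0.973$&$1.03$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{BH} A.~Aghasi, A.~Ahmed, P.~Hand and B.~Joshi. BranchHull: Convex bilinear inversion from the entrywise product of signals with known signs. arXiv:1702.04342.
\bibitem{AAHJ18} A.~Aghasi, A.~Ahmed, P.~Hand and B.~Joshi. A convex program for bilinear inversion of sparse vectors. \emph{NeurIPS}, 2018. arXiv:1809.08359.
\bibitem{AAHJ20} A.~Aghasi, A.~Ahmed, P.~Hand and B.~Joshi. Bilinear compressed sensing under known signs via convex programming. \emph{IEEE Trans. Signal Process.}, 2020. arXiv:1906.11636.
\bibitem{ARR} A.~Ahmed, B.~Recht and J.~Romberg. Blind deconvolution using convex programming. \emph{IEEE Trans. Inform. Theory}, 60(3):1711--1732, 2014.
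\bibitem{ABGVH} D.~Akhtiamov, D.~Bosch, R.~Ghane, K.~N.~Varma and B.~Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.
\bibitem{Bahmani} S.~Bahmani. Estimation from non-linear observations via convex programming with application to bilinear regression. arXiv:1806.07307.
\bibitem{BR17} S.~Bahmani and J.~Romberg. Phase retrieval meets statistical learning theory: A flexible convex relaxation. \emph{AISTATS}, 2017.
\bibitem{BR19} S.~Bahmani and J.~Romberg. Solving equations of random convex functions via anchored regression. arXiv:1702.05327.
\bibitem{DTL} O.~Dhifallah, C.~Thrampoulidis and Y.~M.~Lu. Phase retrieval via polytope optimization: Geometry, phase transitions, and new algorithms. arXiv:1805.09555.
\bibitem{GS} T.~Goldstein and C.~Studer. PhaseMax: Convex phase retrieval via basis pursuit. \emph{IEEE Trans. Inform. Theory}, 64(4):2675--2689, 2018.
\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.
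\bibitem{LLSW} X.~Li, S.~Ling, T.~Strohmer and K.~Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. arXiv:1606.04933.
\bibitem{PE} S.~Pinilla and K.~Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.
\bibitem{PV} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Trans. Inform. Theory}, 59(1):482--494, 2013.
\bibitem{SAH} F.~Salehi, E.~Abbasi and B.~Hassibi. A precise analysis of PhaseMax in phase retrieval. arXiv:1801.06609.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
\bibitem{Wendel} J.~G.~Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.
\end{thebibliography}
\end{document}
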